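\documentclass[11pt]{article}

\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{question}[theorem]{Question}

\newcommand{\X}{\mathcal{X}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Data}{\mathrm{Data}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tO}{\widetilde{O}}

\title{Nearly Tight Bounds for Private Retroactive\\ Distinct Counting at Small $\eps$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A private retroactive algorithm is differentially private under continual observation, and its answers after a deletion are distributed exactly as if the deleted point had never arrived. Kaplan, Kohen, Mansour, Nissim, and Stemmer showed that over $T$ updates such algorithms can maintain linear statistics with polylogarithmic error, but need error $\Omega(T^{1/4})$ to count distinct elements.

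We show how far both results can be pushed. With one update per round and $M=\min\{1/\delta,T^{1/3}\}$, we give an $(\eps,\delta)$-private retroactive algorithm for distinct elements with error $\tO((TM)^{1/4}/\eps)$. For every $\gamma>0$ we prove a lower bound of $\Omega((TM^{1-\gamma})^{1/4})$ over a large universe, provided that $\eps$ and $\delta$ are below constants depending on $\gamma$. Thus the exponent $1/4$ is optimal for small constant $\delta$, while for $\delta=1/T$ the optimal exponent tends to $1/3$ as $\eps\to0$. For every constant $\eps$, we show that a universe of $n$ items forces error $n^{1-\gamma}$ once $T$ and $1/\delta$ are large enough polynomials in $n$. Finally, among error bounds polynomial in $1/\eps$ and $\log(1/\delta)$, the optimal exponent of $T$ is exactly $1/3$ for the sum of any fixed nonlinear Lipschitz function of the item counts.
\end{abstract}

\section{Introduction}\label{sec:intro}

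Machine unlearning \cite{CY15} asks a system to behave, after a deletion, as though the deleted data had never been supplied. Kaplan et al.~\cite{KKMNS26} identified this requirement with the retroactivity of data structures \cite{DIL07}, and proposed to impose it together with differential privacy (DP) under continual observation \cite{DNPR10,CSS11}. For linear statistics, they showed that the tree mechanism meets both requirements. Their negative result concerns CountDistinct, the number of items with a surviving copy. Here a private retroactive algorithm has error $\Omega(T^{1/4})$ over $T$ rounds, even on sequences without deletions.

This lower bound is inherited from privacy alone. Retroactivity serves to move the worst case bound of Jain et al.~\cite{JKRSS23} to easy sequences, and does not increase it. The known $\tO(T^{1/3})$ upper bounds for privacy alone, on the other hand, do not carry over. They either repeat stale answers \cite{JRSS23} or track past activity \cite{JKRSS23}, and in both cases deleted points affect later answers.

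\begin{question}\label{q:main}
What is the optimal error of a private retroactive algorithm for CountDistinct? Which other functions of the item counts are as easy as linear ones?
\end{question}

\subsection{Our contributions}

Throughout, there is at most one update per round, privacy protects a single update, and retroactivity is exact. The notation $\tO$ hides factors polylogarithmic in $T/\delta$.

\paragraph{Counting distinct elements.} For small $\eps$ we nearly determine the optimal error. It depends polynomially on $\delta$.

\begin{theorem}[Informal version of Theorems~\ref{thm:sampling} and~\ref{thm:main}]\label{thm:intro-main}
Let $M=\min\{1/\delta,T^{1/3}\}$. For $\eps\le1$ and $0<\delta\le1/2$, CountDistinct has an $(\eps,\delta)$-private retroactive algorithm with error $\tO((TM)^{1/4}/\eps)$. Conversely, fix $\gamma>0$ and let $\eps$ and $\delta$ be below suitable constants depending on $\gamma$. Over a universe of at least $T$ items, every such algorithm has error $\Omega((TM^{1-\gamma})^{1/4})$.
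\end{theorem}

The lower bound of \cite[Theorem~6.4]{KKMNS26} is stated for constant $\delta$, and our algorithm shows that it is tight there, up to logarithmic factors. In the usual regime $\delta\le1/T$ we raise it to $T^{1/3-\gamma}$ for small enough constant $\eps$. The exponent $1/3$ was previously known to be necessary under \emph{item level} privacy, which protects all the updates of an item at once \cite{JKRSS23}. So, in this regime, retroactivity removes almost all the benefit of protecting just one update.

\paragraph{Every constant $\eps$.} The threshold on $\eps$ in Theorem~\ref{thm:intro-main} is $2^{-O(1/\gamma)}$, with a large hidden constant. We do not determine the exponent of $T$ at $\eps=1$ and $\delta=1/T$. In terms of the size of the universe, however, we obtain the optimal exponent for every $\eps$.

\begin{theorem}[Informal version of Theorem~\ref{thm:universe}]
Fix any $\eps,\gamma>0$. If $T$ and $1/\delta$ are large enough polynomials in $n$, then every $(\eps,\delta)$-private retroactive algorithm for CountDistinct over $n$ items has error at least $n^{1-\gamma}$.
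\end{theorem}

Error $n$ is trivial, and the earlier argument gives $\Omega(\sqrt n)$. Aamand, Chen, and Silwal \cite{ACS26} asked whether privacy alone permits error sublinear in $n$ on long streams, and derived consequences of error $n^{0.99}$. Our theorem rules out the latter for retroactive algorithms.

\paragraph{A dichotomy.} A \emph{frequency statistic} has the form $\sum_x\varphi(c_x)$, where $c_x$ is the number of surviving copies of $x$ and $\varphi$ is $1$-Lipschitz with $\varphi(0)=0$. When $\varphi$ is linear, polylogarithmic error is achievable \cite[Theorem~3.2]{KKMNS26}. All the remaining statistics share one exponent.

\begin{theorem}[Informal version of Theorems~\ref{thm:upper} and~\ref{thm:dichotomy}]
For $\eps\le1$ and $0<\delta\le1/2$, every frequency statistic has a private retroactive algorithm with error $\tO(T^{1/3}/\eps)$. If $\varphi$ is not linear and the universe is large, then no family of private retroactive algorithms has error $T^{1/3-\gamma}\cdot\mathrm{poly}(1/\eps,\log(1/\delta))$, for any $\gamma>0$.
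\end{theorem}

\paragraph{Technique.} We give each item $k$ potential copies whose lifetimes lie at $k$ different scales, arranged in a tree over time. Whether the item is present is slightly correlated with the \emph{parity} of its number of live copies. A retroactive algorithm cannot use the past to single out an item, and we deduce that its answers must also be correlated with this parity. Now, inserting one copy and later deleting it negates the parity on a whole subtree, at the price of two updates. Privacy therefore forces the correlations in sibling subtrees to add up almost as if they had random signs. This cancellation compounds over the levels, although we only ever compare sequences that are two updates apart.

\subsection{Related work}

Cohen et al.~\cite{CDK26} recently gave a worst case separation between privacy with and without retroactivity. They designed a function whose error is polylogarithmic under privacy alone and $\Omega(T^{1/18})$ under both requirements, building on the lower bound of Dwork, Naor, and Vadhan \cite{DNV12} for stateless mechanisms. Their result holds at $\eps=1$ and for approximate retroactivity, and is incomparable to ours. We study the optimal error of standard statistics, and do not claim a separation. For CountDistinct under privacy alone, see the bounds $\Omega(T^{1/4})$ and $\tO(T^{1/3})$ in \cite{JKRSS23} and their discussion in \cite{ACS26}.

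Several of our ingredients are borrowed. Posing a query by temporarily adding items follows \cite{JKRSS23}, and Hadamard queries come from Dwork and Yekhanin \cite{DY08}. Our hybrid argument is in the tradition of fingerprinting lower bounds \cite{DNV12,BUV14}. It makes retroactivity act like unbiasedness, whose cost under DP was studied in \cite{KMR23,NT23}. The weights in Section~\ref{sec:universe} are the Hilbert kernel, the classical witness for the logarithmic norm of triangular truncation \cite{KP70}. The new step is the nesting of copies across scales, together with the inequalities that compound the resulting gains.

Our algorithms run the tree mechanism on sequences whose sensitivity has bounded variation, as in \cite{JKRSS23,AJS26}. They group surviving points by dyadic intervals of arrival times, as in \cite{QY22}. Correcting a bias by sampling at rate $\delta$ appears in \cite{KMR23}.

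\section{The model and the definitions}\label{sec:model}

We use the model of \cite[Section~6]{KKMNS26}. Let $\X$ be a finite universe of items. Each of the $T$ rounds of an input sequence $S$ is empty, or holds one addition or one deletion. Adding $x$ at round $t$ creates the \emph{stamped point} $(t,x)$, also called a \emph{copy} of $x$. A deletion names a stamped point and removes it if it is present. We write $\Data_\ell(S)$ for the set of stamped points present after round $\ell$, and $c_x(\ell)$ for the number of copies of $x$ in it. An algorithm $\A$ reads the sequence online and releases a real answer $a_\ell$ after each round.

We write $X\approx_{(\eps,\delta)}Y$ if $\Pr[X\in U]\le e^\eps\Pr[Y\in U]+\delta$ for all events $U$, and likewise with $X$ and $Y$ exchanged.

\begin{definition}[Privacy \cite{DNPR10}]
Two sequences are \emph{neighboring} if one results from the other by placing an update in an empty round. Algorithm $\A$ is \emph{$(\eps,\delta)$-private} if its transcripts satisfy $\A(S)\approx_{(\eps,\delta)}\A(S')$ whenever $S,S'$ are neighboring.
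\end{definition}

\begin{definition}[Retroactivity \cite{KKMNS26}]
Algorithm $\A$ is \emph{retroactive} if $(a_i,\dots,a_T)$ has the same distribution under $S$ and $S'$ whenever $\Data_\ell(S)=\Data_\ell(S')$ for all $\ell\ge i$.
\end{definition}

Our lower bounds use retroactivity only through the following consequence.

\begin{lemma}[Amnesia {\cite[Lemma~6.2]{KKMNS26}}]\label{lem:amnesia}
If $\A$ is retroactive, then the distribution of $a_\ell$ is determined by $\ell$ and $\Data_\ell(S)$.
\end{lemma}

Every state is reached by some sequence without deletions. Hence, as in \cite{KKMNS26}, our lower bounds hold even if accuracy is required only on such sequences.

\begin{definition}[Frequency statistics]
A \emph{profile} is a function $\varphi:\mathbb{Z}_{\ge0}\to\mathbb{R}$ with $\varphi(0)=0$ and $|\varphi(c+1)-\varphi(c)|\le1$ for all $c$. Its statistic is $F_\ell=\sum_x\varphi(c_x(\ell))$. An algorithm \emph{has error $E$} for $\varphi$ if $\Pr[|a_\ell-F_\ell|>E]\le1/3$ for every sequence and every round.
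\end{definition}

CountDistinct has the profile $\min\{c,1\}$. We write $|y|$ for the number of ones in a binary vector $y$, and denote the $k$th finite difference of $\varphi$ by
\[
\Delta^k\varphi(c)=(-1)^k\sum_{y\in\{0,1\}^k}(-1)^{|y|}\varphi(c+|y|).
\]
Throughout, $M=\min\{1/\delta,T^{1/3}\}$.

\section{Retroactive algorithms for frequency statistics}\label{sec:upper}

We replace $F_\ell$ by a nearby function $G_\ell$ of the current data, chosen so that the influence of any one point varies slowly over time. Oblivious tree noise then hides this influence. For CountDistinct it suffices to ignore recently added copies. General profiles also require rounding the counts.

By enlarging the horizon, assume that $T\ge4$ is a power of two, and let $m=\log_2T+1$. Let $I(\ell)$ be the canonical partition of $[1,\ell]$ into at most $m$ dyadic intervals, with $I(0)=\emptyset$.

\paragraph{The construction.}
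Fix a power of two $B\le T$ and split the rounds into blocks of length $B$. Let $\ell^\circ=B\lfloor(\ell-1)/B\rfloor$ be the last round before the block of $\ell$. Every $v\in I(\ell^\circ)$ has length at least $B$. Let $n_{x,v}(\ell)$ count the copies of $x$ in $\Data_\ell(S)$ with stamp in $v$, so that $\sum_xn_{x,v}(\ell)\le|v|$.

Each dyadic interval $v$ with $q=|v|/B\ge1$ has a grid, defined by $g_0=0$ and $g_{i+1}=g_i+\max\{1,\lfloor g_i/q\rfloor\}$. The grid has $2q$ points below $2q$, and at most $q$ points in $[2^jq,2^{j+1}q)$ for each $j\ge1$. So at most $2m|v|/B$ grid points lie in $[0,|v|]$. For an integer $n\in[g_i,g_{i+1})$, let $R_v(n)\in\{g_i,g_{i+1}\}$ be the random rounding of $n$ with mean $n$. It always satisfies $|R_v(n)-n|\le nB/|v|$. Taking the roundings to be independent, define
\[
G_\ell=\sum_xG_{x,\ell},\qquad G_{x,\ell}=\Ex\,\varphi\Big(\sum_{v\in I(\ell^\circ)}R_v(n_{x,v}(\ell))\Big).
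\]
These are deterministic functions of $\ell$ and $\Data_\ell(S)$. At most $B$ copies have a stamp after $\ell^\circ$, so the residuals $e_x(\ell)=\varphi(c_x(\ell))-G_{x,\ell}$ satisfy
\begin{equation}\label{eq:residual}
\sum_x|e_x(\ell)|\le B+\sum_{v\in I(\ell^\circ)}\sum_x\frac{n_{x,v}(\ell)B}{|v|}\le2mB.
\end{equation}
The algorithm draws an independent $N_v\sim\mathcal N(0,\sigma^2)$ for every dyadic interval $v$, and releases
\[
a_\ell=G_\ell+\sum_{v\in I(\ell)}N_v.
\]

\begin{theorem}\label{thm:upper}
Let $\varphi$ be a profile, $\eps\in(0,1]$, and $\delta\in(0,1/2]$. For a suitable $\sigma$:
\begin{enumerate}
\item The algorithm is retroactive.
\item It is $(\eps,\delta)$-private.
\item With probability at least $1-1/(2T)$, all rounds satisfy $|a_\ell-G_\ell|\le\tO(\sqrt{T/B}/\eps)$. In particular, for $B=\Theta(T^{1/3})$ they satisfy $|a_\ell-F_\ell|\le\tO(T^{1/3}/\eps)$.
\end{enumerate}
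\end{theorem}

\begin{proof}
\emph{Retroactivity.} Each $a_\ell$ is a fixed function of $\Data_\ell(S)$ and of the noise table, whose distribution does not depend on $S$.

\emph{Privacy.} Two neighboring sequences can be named $S^+,S^-$ so that $S^+$ holds one extra point $(t^*,x^*)$ during an interval $W$ of rounds, and the data agree otherwise. Let $d(\ell)=G_\ell(S^+)-G_\ell(S^-)$, with $G_0=0$. We bound the total variation of $d$.

We have $d(\ell)=0$ unless $\ell\in W$ and $t^*\le\ell^\circ$. In that case let $v^*\in I(\ell^\circ)$ contain $t^*$. Write $n_v=n_{x^*,v}(\ell)$ for the counts under $S^-$, and let $g\le n_{v^*}<g'$ be consecutive grid points of $v^*$. The extra copy moves probability $1/(g'-g)$ from $g$ to $g'$, so
\begin{equation}\label{eq:influence}
d(\ell)=\Ex\,\frac{\varphi(g'+Y)-\varphi(g+Y)}{g'-g},\qquad Y=\sum_{v\in I(\ell^\circ)\setminus\{v^*\}}R_v(n_v).
\end{equation}
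The quotient lies in $[-1,1]$, and hence so does $d(\ell)$.

For $n_v\in[g_i,g_{i+1})$ let $z_v=i+(n_v-g_i)/(g_{i+1}-g_i)$ be its position in the grid. We can realize $R_v(n_v)$ as $g_{\lfloor z_v+\xi\rfloor}$ with $\xi$ uniform in $[0,1)$. So a change in $z_v$ moves the distribution of $R_v(n_v)$ by at most that amount in total variation distance. By \eqref{eq:influence}, for consecutive rounds that lie in $W$ and in the same block,
\[
|d(\ell)-d(\ell-1)|\le2\sum_{v\in I(\ell^\circ)}\Big(|z_v(\ell)-z_v(\ell-1)|+\big|\lfloor z_v(\ell)\rfloor-\lfloor z_v(\ell-1)\rfloor\big|\Big).
\]
Once the interval $v$ has ended, $n_v$ can only decrease. Thus $z_v$ and $\lfloor z_v\rfloor$ each vary by at most $2m|v|/B$ in total. The lengths of all dyadic intervals sum to $mT$, so these steps contribute at most $8m^2T/B$. The block boundaries and the two ends of $W$ contribute at most $2(T/B+2)$. Altogether,
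\[
\sum_\ell|d(\ell)-d(\ell-1)|\le14m^2T/B.
\]

The transcript is a post processing of the values $G_j-G_{i-1}+N_{[i,j]}$ over the dyadic intervals $[i,j]$. Since $|d|\le1$, the intervals of one level satisfy $\sum(d(j)-d(i-1))^2\le28m^2T/B$. The squared $\ell_2$ sensitivity is therefore at most $28m^3T/B$. The Gaussian mechanism \cite{DR14} gives $(\eps,\delta)$-privacy with $\sigma=O(\sqrt{m^3(T/B)\log(1/\delta)}/\eps)$.

\emph{Utility.} Each $a_\ell-G_\ell$ is a centered Gaussian of variance at most $m\sigma^2$. Apply a union bound over the rounds, and then \eqref{eq:residual}.
\end{proof}

When $\delta$ is large, the residuals can be estimated by sampling. The resulting algorithm leaves a small fraction of the items unprotected. Its purpose is to show that the dependence on $\delta$ in our lower bound is the right one.

\begin{theorem}\label{thm:sampling}
Fix a bounded profile, such as that of CountDistinct. For $\eps\in(0,1]$ and $\delta\in(0,1/2]$ there is an $(\eps,\delta)$-private retroactive algorithm that, with probability at least $1-1/T$, satisfies $|a_\ell-F_\ell|\le\tO((TM)^{1/4}/\eps)$ in all rounds.
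\end{theorem}

\begin{proof}
For $\delta\le T^{-1/3}$ this is Theorem~\ref{thm:upper}. Otherwise run that algorithm with parameters $(\eps,\delta/2)$ and $B=\Theta(\sqrt{T\delta})$. Before the first round, mark each item independently with probability $\delta/2$. At round $\ell$, add $(2/\delta)\sum_{x\text{ marked}}e_x(\ell)$ to the answer.

\emph{Retroactivity.} The marks do not depend on the data, and the residuals depend only on the round and the current data.

\emph{Privacy.} Fix the marks. If the item $x^*$ on which two neighbors differ is unmarked, the added terms are identical in the two executions. It is marked with probability $\delta/2$.

\emph{Utility.} The added term has mean $F_\ell-G_\ell$. The residuals are bounded, so its independent summands are $O(1/\delta)$, and by \eqref{eq:residual} its variance is $O(mB/\delta)$. By Bernstein's inequality and a union bound, the total error is $\tO(\sqrt{T/B}/\eps+\sqrt{B/\delta}+1/\delta)$. As $\delta>T^{-1/3}$, each term is $O((T/\delta)^{1/4}/\eps)$.
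\end{proof}

\section{From amnesia to correlation}\label{sec:correlation}

This section describes the sequences used in all our lower bounds. It shows that the answers of an accurate retroactive algorithm are correlated with the parity of an item's count. Some care is needed because the algorithm may use the stamps of the surviving copies. We arrange for the stamps to carry no information beyond which copies are alive.

\paragraph{Schedules.}
Fix $N$ items, a number $L$ of \emph{queries}, and integers $c_0\ge0$ and $k=h+1\ge2$. Each item has $k$ \emph{lanes}, and a lane holds at most one copy at a time. For each $j\in[k]$ we fix a partition of $[L]$ into intervals, called the \emph{cells} of lane $j$. The cells of lane $k$ are always singletons. A \emph{schedule} is a map $y:[L]\to\{0,1\}^k$ whose $j$th coordinate is non-increasing on every cell of lane $j$.

A choice of one schedule per item defines an input sequence. Its first $c_0N$ rounds add $c_0$ permanent copies of each item, in a fixed order. Each query $t$ then gets a phase of $2kN$ rounds, with two consecutive rounds reserved for each lane of each item:
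\begin{itemize}
\item In the first, the lane's copy, if any, is deleted if $t$ begins a cell or the lane's bit at $t$ is $0$.
\item In the second, a copy is added if $t$ begins a cell and the lane's bit at $t$ is $1$.
\end{itemize}
All other rounds are empty. We say that the construction \emph{fits} if $N\le|\X|$ and $N(c_0+2kL)\le T$. Let $\ell_t$ be the last round of phase $t$. We use two properties.

\begin{enumerate}
\item[(S1)] At round $\ell_t$ a lane holds a copy exactly when its bit is $1$, and the stamp of this copy is the round reserved for it at the start of the current cell. So $\Data_{\ell_t}$ is determined by $t$ and the items' current vectors $y(t)$. Every choice of these vectors is realized by some schedules.
\item[(S2)] Suppose we change the bits of one item on one cell of one lane, either between all zeros and all ones, or between two patterns that begin with $1$. The first change inserts or removes at most one addition and one deletion. The second moves, inserts, or removes one deletion. Either takes at most two neighboring steps, so the transcripts of an $(\eps,\delta)$-private algorithm are $(2\eps,(1+e^\eps)\delta)$-indistinguishable.
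\end{enumerate}

\paragraph{Probes and fillers.}
There are $N=K+J-1$ roles, namely $K$ \emph{probes} and $J-1$ \emph{fillers}. They are assigned to the items by a uniformly random bijection.

Each probe $p$ independently draws a schedule $y_p$ together with bounded real weights $w_p(t)$. We will specify these draws later. We require that the distribution of $y_p(t)$ not depend on $p$, and that for some numbers $\rho_t\ge0$,
\begin{equation}\label{eq:weights}
\Ex\big[w_p(t)\,\one[y_p(t)=y]\big]=\rho_t\,2^{-k}(-1)^{|y|}\qquad\text{for all }y\in\{0,1\}^k.
\end{equation}

For the fillers, draw $u$ uniformly from $\{0,\dots,J-1\}$. Each filler has an independent uniform bit on each cell of the lanes $1,\dots,h$. Its bit in lane $k$ is set so that $|y(t)|$ is always even for the first $u$ fillers, and always odd for the others. At each query, a filler's vector is thus uniform among those of the prescribed parity. The bijection, the probes, and the fillers are drawn independently.

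\begin{lemma}[Correlation]\label{lem:correlation}
Suppose $|\Delta^k\varphi(c_0)|\ge\kappa$ for some $\kappa\in(0,1]$, and let $\A$ be retroactive with error $E\ge1$ for $\varphi$. Let $K\le E^2$ and
\begin{equation}\label{eq:J}
J=\big\lceil25k^24^kE/\kappa^2\big\rceil\le104\cdot16^hE/\kappa^2,
\end{equation}
and suppose the construction fits. Then there are fixed half-lines $U_t\subset\mathbb R$ such that the bits $A_t=\one[a_{\ell_t}\in U_t]$ satisfy, for every probe $p$ and query $t$,
\[
\Ex[A_tw_p(t)]\ge\frac{\rho_t}{8J}.
\]
\end{lemma}

\begin{proof}
Fix $t$. By (S1) and Lemma~\ref{lem:amnesia}, the distribution of $a_{\ell_t}$ is a function of the $N$ current vectors. After averaging over the bijection, it is a symmetric function of the vectors of the roles.

For $0\le i\le J$, let hybrid $i$ consist of $N$ independent vectors: $K-1$ distributed like a probe's, $i$ uniform of even parity, and $J-i$ uniform of odd parity. In each hybrid, $F_{\ell_t}$ is a sum of $N$ independent terms, each confined to an interval of length $k$. Its variance is at most $Nk^2/4$, so it is within $2k\sqrt N$ of its mean with probability at least $15/16$. The answer is therefore within $E+2k\sqrt N$ of this mean with probability at least $\frac23\cdot\frac{15}{16}=\frac58$.

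The means in hybrids $0$ and $J$ differ by $J2^{1-k}|\Delta^k\varphi(c_0)|$. By the choice of $J$, the quantity $J2^{-k}\kappa/2$ exceeds both $(2k+1)E$ and $2k\sqrt J$. Since $\sqrt N\le E+\sqrt J$, half the gap between the means exceeds $E+2k\sqrt N$. Let $U_t$ be the half-line that starts at their midpoint and contains the mean of hybrid $J$. Let $\pi(i)$ be the probability that $A_t=1$ in hybrid $i$. Then $\pi(J)-\pi(0)\ge5/8-3/8=1/4$.

Now return to the actual sequence, and condition on $u$. The draw of probe $p$ is independent of the other roles, and affects the distribution of $A_t$ only through $y_p(t)$. The signed measure in \eqref{eq:weights} is $\rho_t/2$ times the difference between the uniform distributions on even and on odd vectors. Hence
\[
\Ex[A_tw_p(t)\mid u]=\frac{\rho_t}{2}\big(\pi(u+1)-\pi(u)\big).
\]
The average over $u$ telescopes to $\rho_t(\pi(J)-\pi(0))/(2J)$.
\end{proof}

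\section{Lower bounds for small $\eps$}\label{sec:lower}

\subsection{Cancellation in a tree}

Suppose that random variables sit at the leaves of a tree, and that negating any one subtree barely changes their joint distribution. We show that their sum is then not much larger than it would be with independent signs. The loss is a constant per level, whatever the degree. We write $\|X\|_2=(\Ex X^2)^{1/2}$.

\begin{lemma}[Cancellation]\label{lem:cancel}
Let $Z=(Z_v)$ be bounded random variables indexed by the leaves of the complete $b$-ary tree of depth $h\ge1$, where $b\ge2$. Let $\eta=1/\sqrt{2b}$ and $\delta'\le3b^{-h}$. Suppose that $Z\approx_{(\eta,\delta')}Z^{(c)}$ for every node $c$ other than the root, where $Z^{(c)}$ results from negating the leaves below $c$. Then
\[
\Ex\Big|\sum_vZ_v\Big|\le3\cdot8^h\sqrt V,\qquad\text{where } V=\sum_v\Ex Z_v^2.
\]
\end{lemma}

\begin{proof}
\emph{One sign flip.} Let $X$ be bounded, with $X\approx_{(\eta,\delta')}-X$. For $s>0$,
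\[
\Pr[X>s]\le e^\eta\Pr[X<-s]+\min\{\delta',\|X\|_2^2/s^2\}.
\]
Integrating shows that the positive and negative parts of $X$ satisfy $\Ex X^+\le e^\eta\Ex X^-+2\sqrt{\delta'}\|X\|_2$. Since $1-e^{-\eta}\le\eta$,
\begin{equation}\label{eq:oneflip}
\Ex X\le\eta\,\Ex|X|+2\sqrt{\delta'}\|X\|_2.
\end{equation}

\emph{One node.} Assume $V>0$, and define
\[
\psi(s)=\max\{-1,\min\{1,s/\sqrt V\}\},\qquad\Phi(s)=s\psi(s)=\min\{s^2/\sqrt V,|s|\}.
\]
For an internal node $v$ let $Z_v$ be the sum of the leaves below it. For a child $c$ of $v$ put $X_c=Z_c\,\psi(Z_v-Z_c)$. Negating the subtree of $c$ negates $X_c$, so \eqref{eq:oneflip} applies to $X_c$. Also $\|X_c\|_2\le\|Z_c\|_2$. The following hold pointwise:
\begin{align*}
Z_c\,\psi(Z_v)&\le X_c+2\Phi(Z_c),\\
|X_c|&\le|Z_c|\,|\psi(Z_v)|+\Phi(Z_c),\\
\eta\,|Z_c|\,|\psi(Z_v)|&\le\eta^2\Phi(Z_v)+\Phi(Z_c).
\end{align*}
The first uses $|\psi(s+s')-\psi(s)|\le2|\psi(s')|$, and the second uses the subadditivity of $|\psi|$. For the third, either $|Z_c|\le\eta|Z_v|$ and the first term suffices, or $\eta|\psi(Z_v)|\le|\psi(Z_c)|$ and the second term suffices. Together with \eqref{eq:oneflip}, they give
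\[
\Ex[Z_c\,\psi(Z_v)]\le\frac1{2b}\Ex\Phi(Z_v)+4\,\Ex\Phi(Z_c)+2\sqrt{\delta'}\|Z_c\|_2.
\]
Summed over the $b$ children, the left side is $\Ex\Phi(Z_v)$. Rearranging,
\[
\Ex\Phi(Z_v)\le8\sum_c\Ex\Phi(Z_c)+4\sqrt{\delta'}\sum_c\|Z_c\|_2.
\]

\emph{The whole tree.} Let $P_j$ be the sum of $\Ex\Phi(Z_v)$ over the nodes of depth $j$. By the triangle and Cauchy--Schwarz inequalities, the norms $\|Z_c\|_2$ at any one depth sum to at most $\sqrt{b^hV}$. So $P_{j-1}\le8P_j+4\sqrt{3V}$. As $P_h\le\sqrt V$, we get
\[
P_0\le8^h(1+4\sqrt3/7)\sqrt V\le2\cdot8^h\sqrt V.
\]
The lemma follows from $|s|\le\Phi(s)+\sqrt V$.
\end{proof}

\subsection{The lower bounds}

Both theorems of this section are special cases of the next lemma. We have not optimized its constants.

\begin{lemma}\label{lem:master}
Let $b\ge2$ and $h\ge1$, and suppose $|\Delta^{h+1}\varphi(c_0)|\ge\kappa$ with $\kappa\in(0,1]$. Put $Q=b^h$ and $\Gamma=2^{40h}\kappa^{-4}$. Suppose that $|\X|\ge T$, that $\eps\le1/\sqrt{8b}$ and $\delta\le1/Q$, and that
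\begin{equation}\label{eq:fit}
\Gamma\le Q\le E^2,\qquad(c_0+1)\,\Gamma^3\,(E^3+E^4/Q)\le T.
\end{equation}
Then no $(\eps,\delta)$-private retroactive algorithm has error $E$ for $\varphi$.
\end{lemma}

\begin{proof}
\emph{Setup.} Suppose $\A$ is such an algorithm. Let $K$ be the largest power of two not exceeding $\Gamma E^2/Q$, and let $L=KQ$. Then
\begin{equation}\label{eq:L}
1\le K\le E^2,\qquad\Gamma E^2/2<L\le\Gamma E^2.
\end{equation}
Take $k=h+1$ and $J$ as in \eqref{eq:J}. We have $N\le\Gamma(E+E^2/Q)$ and $c_0+2kL\le(c_0+1)\Gamma^2E^2$, so the construction fits by \eqref{eq:fit}.

Index the queries, in lexicographic order, by pairs $t=(v,s)$, where $v\in[b]^h$ is a leaf of the $b$-ary tree and $s\in[K]$. For $j\le h$, lane $j$ has one cell for each node of depth $j$, consisting of the queries below that node. Let $H\in\{\pm1\}^{K\times K}$ be a Hadamard matrix.

Probe $p$ draws an independent uniform bit for each cell of the lanes $1,\dots,h$, and a uniform sign $\zeta_p$. Its bit in lane $k$ at query $(v,s)$ is $0$ if $\zeta_pH_{s,p}=1$, and is $1$ otherwise. Its weights are $w_p(t)=(-1)^{|y_p(t)|}$. Each $y_p(t)$ is uniform on $\{0,1\}^k$, so \eqref{eq:weights} holds with $\rho_t=1$. With the bits $A_t$ of Lemma~\ref{lem:correlation}, define
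\[
Z_{p,v}=\sum_{s\in[K]}A_{(v,s)}\,w_p(v,s).
\]

\emph{Choosing a probe.} Within a leaf, $w_p(v,s)$ equals $H_{s,p}$ times a sign that does not depend on $s$. By orthogonality, $\sum_pZ_{p,v}^2=K\sum_sA_{(v,s)}^2\le K^2$. Hence some probe $p$ satisfies $\sum_v\Ex Z_{p,v}^2\le KQ=L$. Fix this probe and write $Z=(Z_{p,v})_v$.

\emph{Privacy.} Let $\omega$ denote all the random choices defining the sequence $S(\omega)$. The vector $Z$ is a function $Z(\omega,a)$ of $\omega$ and the transcript $a$. Fix a node $c$ other than the root, and obtain $\omega'$ from $\omega$ by flipping the bit of probe $p$ on the cell of $c$. This negates $w_p$ exactly on the queries below $c$, so $Z^{(c)}(\omega,a)=Z(\omega',a)$. By (S2), for each fixed $\omega$,
\[
Z\big(\omega',\A(S(\omega))\big)\approx_{(2\eps,3\delta)}Z\big(\omega',\A(S(\omega'))\big).
\]
Since $\omega'$ is distributed like $\omega$, averaging gives $Z^{(c)}\approx_{(2\eps,3\delta)}Z$. Here $2\eps\le1/\sqrt{2b}$ and $3\delta\le3b^{-h}$, so Lemma~\ref{lem:cancel} applies.

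\emph{Conclusion.} Lemmas~\ref{lem:correlation} and~\ref{lem:cancel} give
\[
\frac L{8J}\le\Ex\sum_vZ_{p,v}\le3\cdot8^h\sqrt L.
\]
By \eqref{eq:J}, $L\le(24\cdot8^hJ)^2\le2^{14h+23}E^2/\kappa^4\le\Gamma E^2/8$. This contradicts \eqref{eq:L}.
\end{proof}

The first theorem covers CountDistinct. It also covers capped counts, and the number of items with at least, or exactly, a given positive number of copies.

\begin{theorem}[Distinct elements]\label{thm:main}
Let $\varphi$ be a nonzero profile that is eventually constant, and let $\gamma\in(0,1)$. There are $\eps_0,\delta_0,c>0$ such that the following holds for all large enough $T$ and $|\X|\ge T$. If $\eps\le\eps_0$ and $\delta\le\delta_0$, then no $(\eps,\delta)$-private retroactive algorithm has error $c\,(TM^{1-\gamma})^{1/4}$ for $\varphi$. For fixed $\varphi$, one can take $\eps_0,\delta_0=2^{-O(1/\gamma)}$.
\end{theorem}

\begin{proof}
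Let $c_0$ be the last point at which $\varphi$ differs from its limit, and let $\kappa\in(0,1]$ be the absolute value of this difference. Then $|\Delta^k\varphi(c_0)|=\kappa$ for all $k\ge1$. For CountDistinct, $c_0=0$ and $\kappa=1$.

Put $b=\lceil(2^{40}\kappa^{-4})^{4/\gamma}\rceil$, $\eps_0=1/\sqrt{8b}$, and $\delta_0=1/b$. For large $T$ we have $h=\lfloor\log_bM\rfloor\ge1$. In the notation of Lemma~\ref{lem:master}, $M/b<Q\le M$ and $\Gamma\le Q^{\gamma/4}$. Let
\[
E=\frac{(TQ^{1-\gamma})^{1/4}}{2(c_0+1)}.
\]
Since $Q\le T^{1/3}$, we have $Q\le E^2$ for large $T$, as well as
\[
(c_0+1)\Gamma^3E^3\le(TQ)^{3/4}/8\le T/8,\qquad(c_0+1)\Gamma^3E^4/Q\le T/16.
\]
So Lemma~\ref{lem:master} rules out error $E$. As $Q>M/b$, we may take $c=b^{-1/4}/(2c_0+2)$.
\end{proof}

For a general profile the high order differences may be very small. We then use a tree of constant depth and polynomial degree.

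\begin{theorem}[All nonlinear profiles]\label{thm:dichotomy}
Let $\varphi$ be a profile that is not linear, and let $\gamma>0$. There is $c>0$ such that, for all large enough $T$ and $|\X|\ge T$, no $(T^{-\gamma},T^{-1/3})$-private retroactive algorithm has error $c\,T^{1/3}$ for $\varphi$. Consequently, an error bound $O(T^\alpha(\log(T/\delta)/\eps)^C)$, with constants $\alpha,C$ and valid for all $\eps\in(0,1]$ and $\delta\in(0,1/2]$, requires $\alpha\ge1/3$.
\end{theorem}

\begin{proof}
Let $h=\lceil1/\gamma\rceil$. If $\Delta^{h+1}\varphi$ vanished identically, then $\varphi$ would be a polynomial with bounded increments, and hence linear. So there are $c_0$ and $\kappa\in(0,1]$, independent of $T$, with $|\Delta^{h+1}\varphi(c_0)|\ge\kappa$. In particular $\Gamma$ is a constant.

Take $b=\lfloor T^{1/(3h)}\rfloor$. For large $T$ we have $T^{-\gamma}\le1/\sqrt{8b}$ and $2^{-h}T^{1/3}\le Q\le T^{1/3}$. Then \eqref{eq:fit} holds for $E=c\,T^{1/3}$ with $c$ small enough, and Lemma~\ref{lem:master} applies. For the consequence, if $\alpha<1/3$, choose $\gamma$ with $\alpha+C\gamma<1/3$.
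\end{proof}

\begin{remark}[The role of exactness]
Theorems~\ref{thm:main} and~\ref{thm:dichotomy} remain true if the conclusion of Lemma~\ref{lem:amnesia} holds only up to total variation distance $1/T$. To see this, define the hybrids using one fixed sequence for each state. As $|w_p(t)|=1$, the correlation drops by at most $1/T\le1/(16J)$. The proof of Lemma~\ref{lem:master} then gives $L\le\Gamma E^2/2$, which still contradicts \eqref{eq:L}. Our argument does not cover marginal retroactivity with constant slack, which the compiler of \cite[Section~5]{KKMNS26} provides at little cost.
\end{remark}

\section{A lower bound for every constant $\eps$}\label{sec:universe}

In Section~\ref{sec:lower}, each level of the tree gains a factor of order $1/\eps$ and loses a constant, so $\eps$ must be small. We now let a copy be deleted at a random moment inside its cell. Hiding this moment among $b$ possibilities gains a factor of order $e^{-\eps}\log b$ per level, which beats any constant for large $b$. The price is a much longer horizon.

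\begin{theorem}[Small universes]\label{thm:universe}
For every $\eps>0$ and $\gamma\in(0,1)$ there is $C$ such that the following holds for all large enough $n$. If $|\X|=n$, $T\ge n^C$, and $\delta\le n^{-C}$, then no $(\eps,\delta)$-private retroactive algorithm has error $n^{1-\gamma}$ for CountDistinct.
\end{theorem}

\begin{proof}
\emph{Setup.} Suppose $\A$ is such an algorithm. Fix an odd integer $b$ with $\ln b\ge4e^\eps16^{4/\gamma}$. Let $h=\lfloor(\gamma/2)\log_{16}n\rfloor$ and $Q=b^h$. We use Section~\ref{sec:correlation} with $c_0=0$, $\kappa=1$, $E=n^{1-\gamma}$, a single probe, and $L=Q$. By \eqref{eq:J}, $N=J\le104\,n^{1-\gamma/2}\le n$ for large $n$. Since $Q$ is at most a fixed power of $n$, we can choose $C$ so that the construction fits and $\delta\le Q^{-3}$.

The queries are the leaves $t=(i_1,\dots,i_h)\in[b]^h$, in lexicographic order. For $j\le h$, lane $j$ now has one cell for each node of depth $j-1$. The probe draws an independent uniform $\tau_v\in[b]$ for each internal node $v$, and a uniform sign $\zeta$. Write $v_j=(i_1,\dots,i_{j-1})$. At query $t$, the probe's bit in lane $j\le h$ is $\one[i_j\le\tau_{v_j}]$, and its bit in lane $k$ is $\one[\zeta=-1]$.

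Define $f:\mathbb Z_b\to\mathbb R$ by $f(0)=0$ and $f(d)=1/d$ for $0<|d|<b/2$. The weights are
\[
w(t)=\zeta\prod_{j=1}^h\Big(\sqrt b\,f(i_j-\tau_{v_j})\Big).
\]

\emph{Correlation.} Let $\lambda_i=2b^{-1/2}\sum_{d=1}^{i-1}f(d)$, which is nonnegative for $i\in[b]$. Since $f$ sums to zero, a uniform $\tau\in[b]$ satisfies
\[
\Ex\big[\sqrt b\,f(i-\tau)\one[i>\tau]\big]=\lambda_i/2,\qquad\Ex\big[\sqrt b\,f(i-\tau)\one[i\le\tau]\big]=-\lambda_i/2.
\]
So \eqref{eq:weights} holds with $\rho_t=\prod_j\lambda_{i_j}$. Pairing $d$ with $b-d$,
\[
\sum_{i=1}^b\lambda_i=\frac2{\sqrt b}\sum_{d=1}^{b-1}(b-d)f(d)=\frac2{\sqrt b}\sum_{d=1}^{(b-1)/2}\frac{b-2d}d\ge2\sqrt b\,\big(\ln(b/2)-1\big)\ge\sqrt b\,\ln b.
\]
Lemma~\ref{lem:correlation} therefore gives
\begin{equation}\label{eq:signal}
\Ex\sum_tA_tw(t)\ge\frac{\sqrt Q\,(\ln b)^h}{8J}.
\end{equation}

\emph{Privacy.} Put $Z_t=\zeta A_t$ at each leaf. For an internal node $v$ with children $v1,\dots,vb$, define
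\[
Y_v(\tau)=\sqrt b\sum_{i=1}^bf(i-\tau)Z_{vi},\qquad Z_v=Y_v(\tau_v).
\]
At the root this equals $\sum_tA_tw(t)$. Each level increases absolute values by a factor of at most $b^{3/2}$, so $Y_v(\tau)^2\le Q^3$ always.

The circulant matrix $(f(i-\tau))_{\tau,i}$ is normal. Each of its eigenvalues has absolute value $2|\sum_{d=1}^{(b-1)/2}\sin(d\theta)/d|$ for some real $\theta$. We use the classical bound
\[
\Big|\sum_{d=1}^r\frac{\sin(d\theta)}d\Big|\le\int_0^\pi\frac{\sin s}s\,ds<2,
\]
valid for all $r$ and $\theta$. The matrix thus has operator norm at most $4$, and pointwise
\begin{equation}\label{eq:hilbert}
\frac1b\sum_\tau Y_v(\tau)^2\le16\sum_iZ_{vi}^2.
\end{equation}

For fixed $\tau$, the variable $Y_v(\tau)$ is a function of the transcript and of the random choices other than $\tau_v$. Changing $\tau_v$ is covered by (S2). So for all $\tau,\tau'\in[b]$,
\[
\Ex[Y_v(\tau)^2\mid\tau_v=\tau]\le e^{2\eps}\,\Ex[Y_v(\tau)^2\mid\tau_v=\tau']+(1+e^\eps)\delta Q^3.
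\]
Average over $\tau$ and $\tau'$, and use \eqref{eq:hilbert} and $\delta Q^3\le1$. With $\Lambda=16e^{2\eps}$, this yields
\[
\Ex Z_v^2\le\Lambda\sum_i\Ex Z_{vi}^2+1+e^\eps.
\]
Let $P_j$ be the sum of $\Ex Z_v^2$ over the nodes of depth $j$. There are at most $Q$ nodes at each depth, and $1+e^\eps\le\Lambda-1$, so $P_{j-1}+Q\le\Lambda(P_j+Q)$. As $P_h\le Q$, we get $P_0\le2\Lambda^hQ$.

\emph{Conclusion.} The left side of \eqref{eq:signal} is at most $\sqrt{P_0}$. Hence
\[
J\ge\frac1{12}\Big(\frac{\ln b}{4e^\eps}\Big)^h\ge\frac{16^{4h/\gamma}}{12}\ge\frac{n^2}{12\cdot16^{4/\gamma}}.
\]
For large $n$ this contradicts $J\le n$.
\end{proof}

\begin{remark}[What remains open]
The horizon in Theorem~\ref{thm:universe} is too long for it to improve on $T^{1/4}$ as a function of $T$. At $\eps=1$ and $\delta=1/T$, the optimal exponent for retroactive CountDistinct lies between $1/4$ and $1/3$, and we leave its value open.
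\end{remark}

\end{document}
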